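# Sharp grid bounds for the simultaneous approximation of polynomials over the simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well one rational point of the standard simplex $\Delta$ can reproduce the values of several polynomials. Let $W$ be an $m$-dimensional space of polynomials of degree at most $d$. For each $x\in\Delta$ we find a point of $\Delta$ with denominator $k$ at which every $p\in W$ differs from $p(x)$ by $O(d^2(d+m)/k)$ times its range. When $k\ge d^2(d+m)$ and the number of variables is unrestricted, this is optimal up to an absolute factor. The result bounds the error of grid search for minimizing a maximum of finitely many polynomials from $W$, relative to the largest of their ranges. For the same problem we show that Pólya-type lower bounds of order $r\ge 32d^3$ have relative error $O(d^2(d+m)/r)$. These estimates extend those of de Klerk, Laurent and Parrilo, which concern one polynomial and contain the factor $\binom{2d-1}{d}d^d$. Earlier dimension-free grid bounds for several nonlinear polynomials decay at best as $k^{-1/2}$.

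*MSC:* 90C26; 90C59; 41A17

*Keywords:* Global optimization; Simplex; Pólya's theorem; Discrepancy; Approximation algorithm

## 1. Introduction

### 1.1. Problem definition and complexity

Let $\Delta:=\{x\in\mathbb R^n_+\mid \sigma(x)=1\}$, where $\sigma(x):=\sum_i x_i$. Given polynomials $p_1,\dots,p_M$ of degree at most $d\ge1$, we are interested in
$$F_{\min}:=\min_{x\in\Delta}F(x),\qquad F(x):=\max_{1\le j\le M}p_j(x).\tag{1.1}$$
The sign of $F_{\min}$ decides whether the system $p_1\le0,\dots,p_M\le0$ has a solution in $\Delta$. By the Motzkin–Straus theorem [16], the problem is NP-hard even for $M=1$ and $d=2$.

Homogenizing with $\sigma$, we identify the polynomial functions of degree at most $d$ on $\Delta$ with the space $\mathcal P_d$ of forms of degree $d$. Write $p_{\min},p_{\max}$ for the extreme values of $p$ on $\Delta$, and put
$$R(p):=p_{\max}-p_{\min},\qquad \rho:=\max_jR(p_j).$$
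The *rank* of a set of forms is the dimension of its span modulo the functions constant on $\Delta$. The rank of $\{p_1,\dots,p_M\}$ is at most $M$ and may be much smaller. Throughout, $m$ and $k$ are positive integers, and $C$ is an absolute constant whose value may change from line to line.

### 1.2. Upper bounds from the rational grid

The grid $\Delta(k):=\{x\in\Delta\mid kx\in\mathbb Z^n\}$ has at most $n^k$ points. It gives the upper bound $F_{\Delta(k)}:=\min_{\Delta(k)}F$.

For one form, Bomze and de Klerk [5] treated degree two, and Nesterov [17] gave a probabilistic analysis. De Klerk, Laurent and Parrilo [8, Theorem 1.3] obtained a polynomial time approximation scheme (PTAS) in every fixed degree from the estimate
$$p_{\Delta(r+d)}-p_{\min}\le(1-w_r(d))\binom{2d-1}{d}d^d\,R(p),\qquad w_r(d):=\frac{(r+d)!}{r!\,(r+d)^d}.\tag{1.2}$$
For large $r$ one has $1-w_r(d)\sim\binom d2/r$. Another proof and some refinements appear in [9,21]. The rate $1/k^2$ holds with a constant that depends on the form [10].

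Applied to linear combinations, (1.2) approximates only the convex hull of the joint range $\{(p_1(x),\dots,p_M(x))\mid x\in\Delta\}$. For (1.1) we need one grid point that serves all the forms. Deligkas et al. [11] obtained such points by sampling. The best result we know of is due to Bernasconi et al. [4, Theorem 3.5]: for $M\ge2$ forms of range at most one, accuracy $\varepsilon$ is reached with
$$k=d^{O(d)}\,\varepsilon^{-2}\log M.\tag{1.3}$$
They point out the loss from $1/\varepsilon$ to $1/\varepsilon^2$ compared with (1.2), and ask whether their technique can avoid it [4, Remark 3.3]. For linear forms, the rate $m/k$ in rank $m$ follows from classical rounding arguments [2,3]; see also Reis and Rothvoss [19].

### 1.3. Lower bounds from Pólya-type representations

For an integer $r\ge0$, let $F^{(r)}_{\min}$ be the largest $\lambda$ for which there are forms $q_1,\dots,q_M$ of degree $r$, with nonnegative coefficients, such that
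$$\sum_jq_j=\sigma^r\quad\text{and}\quad\sum_jq_jp_j-\lambda\sigma^{r+d}\ \text{ has nonnegative coefficients.}\tag{1.4}$$
For fixed $r$ and $d$ this is a linear program of polynomial size. Evaluating on $\Delta$ shows that $F^{(r)}_{\min}\le F_{\min}$. For $M=1$ we recover the Pólya bound of [8], whose Theorem 1.3 also states that
$$p_{\min}-p^{(r)}_{\min}\le\Big(\frac1{w_r(d)}-1\Big)\binom{2d-1}{d}d^d\,R(p).\tag{1.5}$$

Multipliers with nonnegative coefficients occur in the extension of Pólya's theorem by Dickinson and Povh [12]. Degree bounds for related certificates are given in [14,15]. They concern exactly constrained problems and depend on the feasible set, so they are not directly comparable with the bound below.

### 1.4. Main results

**Theorem 1.1.** *Let $W\subseteq\mathcal P_d$ be a linear space of rank at most $m$. For every $k$ and every $x\in\Delta$ there is a point $y\in\Delta(k)$ such that*
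$$|p(y)-p(x)|\le C\,\frac{d^2(d+m)}{k}\,R(p)\qquad\text{for all }p\in W.\tag{1.6}$$

By duality, if $P:\Delta\to\mathbb R^m$ is a polynomial map of degree at most $d$, then in every norm the Hausdorff distance between $P(\Delta)$ and $P(\Delta(k))$ is at most $Cd^2(d+m)/k$ times the diameter of $P(\Delta)$.

The next theorem is our extension of (1.2) and (1.5).

**Theorem 1.2.** *Let $p_1,\dots,p_M\in\mathcal P_d$ have rank at most $m$. Then*
$$F_{\Delta(k)}-F_{\min}\le C\,\frac{d^2(d+m)}{k}\,\rho\qquad\text{for }k\ge1,\tag{1.7}$$
$$F_{\min}-F^{(r)}_{\min}\le C\,\frac{d^2(d+m)}{r}\,\rho\qquad\text{for }r\ge32d^3.\tag{1.8}$$

Inequality (1.7) follows by applying (1.6) at a minimizer of $F$. Both are sharp in $d$, $m$ and $k$ simultaneously.

**Theorem 1.3.** *For all $d,m,k\ge1$ there are $n$, $M$ and forms $p_1,\dots,p_M\in\mathcal P_d$ of rank at most $m$, with $\rho>0$, for which*
$$F_{\Delta(k)}-F_{\min}\ge\frac1{400}\min\Big\{1,\frac{d^2(d+m)}k\Big\}\,\rho .$$

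The worst-case denominator needed for accuracy $\varepsilon\rho$, with $\varepsilon$ small, is thus of order $d^2(d+m)/\varepsilon$. In particular, up to an absolute factor, $d$ forms need no finer grid than one form does.

For $M=1$, the factor $d^3$ in (1.7) and (1.8) comes from an interpolation argument of Zhandry [22], reproduced in Lemma 2.2. The new work lies in treating a whole space of forms at the additional cost $d^2m/k$. In Section 3 we also improve (1.3) for every number of forms, and we give an approximation scheme for problems with constraints.

## 2. Approximating spaces of forms on the simplex: Proofs

A randomly sampled grid point typically has error of order $k^{-1/2}$. We show in Section 2.2 that a small displacement off the grid reduces this error to order $1/k$. In Section 2.3 we return to the grid without losing this gain. The Pólya bounds are treated in Section 2.4 and sharpness in Section 2.5.

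### 2.1. Estimating derivatives and the Bernstein operator

Let $e_1,\dots,e_n$ be the vertices of $\Delta$, and let $|\cdot|$ be the Euclidean norm. Derivatives $Dp(x)[v]$ are taken only in directions with $\sum_iv_i=0$. For $x\in\Delta$ set
$$\gamma_p(x):=\big(\sqrt{x_i}\,Dp(x)[e_i-x]\big)_{i=1}^n,\qquad \Gamma p(x):=|\gamma_p(x)|^2 .$$
Since $\Gamma p=\sum_ix_i(\partial_ip)^2-(\sum_ix_i\partial_ip)^2$ on $\Delta$, we have $\Gamma p\in\mathcal P_{2d}$.

The vector $\gamma_p(x)$ is orthogonal to the unit vector $u:=(\sqrt{x_i})_i$. For $\xi\perp u$, let $x(\xi)\in\Delta$ be the coordinatewise square of the unit vector $u':=u\cos|\xi|+\xi\,\frac{\sin|\xi|}{|\xi|}$, with $x(0):=x$. Then
$$\|x(\xi)-x\|_1\le|u'-u|\,|u'+u|\le2|\xi|.\tag{2.1}$$

**Lemma 2.1.** *Let $p\in\mathcal P_d$ with $R(p)\le1$, and let $x,y,z,y',z'\in\Delta$. Then:*

(i) $|Dp(x)[y-z]|\le2d^2$, *and* $|p(y)-p(z)|\le d^2\|y-z\|_1$;

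(ii) $|D^2p(x)[y-z,y'-z']|\le8d^4$;

(iii) $p(x(\xi))\le p(x)+2\gamma_p(x)^{\mathrm T}\xi+d^2|\xi|^2$ *for* $\xi\perp u$;

(iv) $\Gamma p\le d^2/4$ *and* $\Gamma(\Gamma p)\le d^4\,\Gamma p$ *on* $\Delta$;

(v) $\sum_lx_l\big(D^2p(x)[e_i-x,e_l-x]\big)^2\le4d^6$ *for each* $i$.

**Proof.** Markov's inequality for polynomials, on the segment from $x$ to $y$, gives $|Dp(x)[y-x]|\le d^2$. This implies the first part of (i). The second part follows because $y-z$ is $\frac12\|y-z\|_1$ times a difference of two points of $\Delta$. The function $Dp(\cdot)[y-z]\in\mathcal P_d$ therefore has range at most $4d^2$, and applying (i) to it gives (ii).

For a unit vector $\xi\perp u$, the function $g(t):=p(x(t\xi))$ is a trigonometric polynomial of degree at most $2d$. Its values lie in an interval of length one, and $g'(0)=2\gamma_p(x)^{\mathrm T}\xi$. Bernstein's inequality gives $|g'|\le d$ and $|g''|\le2d^2$. The second bound proves (iii). The first, with $\xi$ parallel to $\gamma_p(x)$, gives $\Gamma p\le d^2/4$.

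Now form $g$ from $\Gamma p$ in place of $p$. Then $g\ge0$ and $|g''|\le2(2d)^2d^2/4=2d^4$. Hence $g'(0)^2\le4d^4g(0)$, which completes (iv).

For (v), fix $x$ and apply the first part of (iv) to $Dp(\cdot)[e_i-x]$, whose range is at most $4d^2$. □

For $\omega\in\{1,\dots,n\}^k$ write $x^\omega:=x_{\omega_1}\cdots x_{\omega_k}$ and $y_\omega:=\frac1k\sum_se_{\omega_s}$. The Bernstein operator is
$$B_kp(x):=\sum_\omega p(y_\omega)x^\omega .$$
It is the expected value of $p$ at the average of $k$ independent random vertices with mean $x$. The next lemma adapts the argument of Zhandry [22] for small-range distributions.

**Lemma 2.2.** *For $p\in\mathcal P_d$ we have $|B_kp-p|\le4d^3R(p)/k$ on $\Delta$. If $k\ge16d^3$, there is $\hat p\in\mathcal P_d$ with $B_k\hat p=p$ and $|\hat p-p|\le8d^3R(p)/k$ on $\Delta$.*

**Proof.** The multinomial moments (see [9]) are, for all $N\ge1$ and $x\in\Delta$,
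$$B_N(x^\alpha)=N^{-|\alpha|}\sum_{\beta\le\alpha}N(N-1)\cdots(N-|\beta|+1)\,x^\beta\prod_iS(\alpha_i,\beta_i).$$
Here $|\alpha|=\sum_i\alpha_i$, and $S$ denotes the Stirling numbers of the second kind. Thus $B_N$ maps $\mathcal P_d$ to itself. Moreover, for fixed $x$ we have $B_Np(x)-p(x)=g(1/N)$, where $g$ is a polynomial of degree at most $d$ with $g(0)=0$. Clearly $|g(1/N)|\le R(p)$, so we may assume $k\ge d^3$.

Put $N_d:=1$ and $N_j:=\lceil(j+1)^2N_{j+1}/j^2\rceil$ for $j=d-1,\dots,1$. Then $j^2N_j$ is nonincreasing in $j$, and $j^2N_j\le\sum_{l=j}^dl^2\le d^3$. In particular $1/k\le1/N_l$ for all $l$. At the point $1/k$, the $j$th Lagrange polynomial for the nodes $1/N_1,\dots,1/N_d$ therefore has absolute value at most
$$\prod_{l\ne j}\frac1{|N_l/N_j-1|}\le\prod_{l\ne j}\frac{l^2}{|j^2-l^2|}=\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le2 .$$
Interpolating $g(t)/t$ gives $k|g(1/k)|\le2R(p)\sum_jN_j\le4d^3R(p)$.

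For $k\ge16d^3$ it follows that $R(f)\le2R(B_kf)$ for all $f\in\mathcal P_d$. As $B_k$ fixes constants, it is injective on $\mathcal P_d$, and hence bijective. Apply the first claim to $\hat p:=B_k^{-1}p$. □

### 2.2. Correcting a random grid point

Define
$$\Lambda p(y):=p(y)-\frac{\Gamma p(y)}{2d^2}.$$
This is concave in $p$. The next lemma shows that the subtracted term can be gained for a whole convex family of forms by one displacement. A similar duality between variance penalties and reweighted samples is used in robust optimization [13].

**Lemma 2.3.** *Let $Q\subset\mathcal P_d$ be nonempty, compact and convex, with $R(p)\le1$ on $Q$. For each $y\in\Delta$ there is $z\in\Delta$ with*
$$\max_{p\in Q}p(z)+\frac{d^2}4\|z-y\|_1^2\le\max_{p\in Q}\Lambda p(y).$$

**Proof.** Let $p^*$ attain the maximum on the right. Put $\xi:=-\gamma_{p^*}(y)/(2d^2)$ and $z:=y(\xi)$. First order optimality of $p^*$ says that
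$$p(y)+2\gamma_p(y)^{\mathrm T}\xi\le p^*(y)+2\gamma_{p^*}(y)^{\mathrm T}\xi\qquad(p\in Q).$$
By Lemma 2.1(iii),
$$p(z)+d^2|\xi|^2\le p^*(y)+2\gamma_{p^*}(y)^{\mathrm T}\xi+2d^2|\xi|^2=\Lambda p^*(y).$$
Now use (2.1). □

The following estimate shows that this gain absorbs the sampling error, uniformly over $W$. It is used for both the grid and the Pólya bounds.

**Proposition 2.4.** *Let $W\subseteq\mathcal P_d$ be a linear space of rank at most $m$, and let $k\ge\max\{2,d^3\}$. Let $Y$ be the average of independent random vertices $V_1,\dots,V_k$ of $\Delta$, not necessarily identically distributed. Let $Y'$ have the same distribution as $Y$, with any dependence between the two. Then*
$$\mathbb E\sup_{p\in W,\ R(p)\le1}\big(\Lambda p(Y)-p(Y')\big)\le C\,\frac{d^2(d+m)}k .$$

**Proof.** Adding a constant to $p$ changes nothing. We may thus assume that all forms in $W$ vanish at $e_1$, so that $R$ is a norm on $W$ and $\dim W\le m$. Put
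$$a:=8d^4/k,\qquad b:=64d^8/k^2,\qquad\bar\Gamma(p):=\mathbb E\,\Gamma p(Y).$$

*Step (1): Removing one vertex.* Let $R(p)\le1$, and let $Y_s$ be the average of the $V_t$ with $t\ne s$. Then
$$Y-Y_s=\frac{V_s-Y}{k-1}=\frac{V_s-Y_s}k .$$
By Lemma 2.1(ii), $p(Y)-p(Y_s)$ differs from $Dp(Y)[V_s-Y]/(k-1)$ by at most $4d^4/k^2$. Also $\sum_s(Dp(Y)[V_s-Y])^2=k\,\Gamma p(Y)$. Together with Lemma 2.1(i), this gives
$$|p(Y)-p(Y_s)|\le\frac{2d^2}k,\qquad\sum_s(p(Y)-p(Y_s))^2\le\frac8k\Gamma p(Y)+\frac{32d^8}{k^3}.\tag{2.2}$$

We use two standard inequalities [6, Theorems 3.1 and 6.6]. If $Z$ is a bounded function of independent variables and $Z_s$ is a bounded function of all but the $s$th, then for all real $\lambda$,
$$\operatorname{Var}Z\le\sum_s\mathbb E(Z-Z_s)^2,\tag{2.3}$$
$$\lambda\,\mathbb E[Ze^{\lambda Z}]-\mathbb Ee^{\lambda Z}\log\mathbb Ee^{\lambda Z}\le\sum_s\mathbb E\big[e^{\lambda Z}\varphi(-\lambda(Z-Z_s))\big],\tag{2.4}$$
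where $\varphi(t):=e^t-t-1$. From (2.2) and (2.3),
$$\operatorname{Var}p(Y)\le\frac8k\big(\bar\Gamma(p)+b\big).\tag{2.5}$$

*Step (2): Concentration of $\Gamma p(Y)$.* Put $Z:=\Gamma p(Y)+b$, $Z_s:=\Gamma p(Y_s)+b$ and $\mu:=\mathbb EZ$. Apply (2.2) to $4d^{-2}\Gamma p\in\mathcal P_{2d}$ and use Lemma 2.1(iv). This yields
$$|Z-Z_s|\le a,\qquad\sum_s(Z-Z_s)^2\le aZ.$$
Let $\psi(\lambda):=\log\mathbb Ee^{\lambda Z}$. Since $\varphi(t)\le t^2$ for $|t|\le1$, (2.4) gives $\lambda\psi'-\psi\le a\lambda^2\psi'$ for $|\lambda|<1/a$. So $\psi/\lambda-a\psi$ is nonincreasing on this interval, and its limit at $0$ is $\mu$. For both signs of $\lambda$ we get $\psi(\lambda)\le\lambda\mu/(1-a\lambda)$. The Chernoff bound with $\lambda=\pm1/(20a)$ now gives, for $t\ge0$,
$$\operatorname{Prob}\big(|Z-\mu|>\mu/19+t\big)\le2e^{-t/(20a)}.\tag{2.6}$$

*Step (3): Uniformity over $W$.* Fix $\tau\ge b$. The set $K:=\{p\in W\mid R(p)\le1,\ \bar\Gamma(p)\le\tau\}$ is the unit ball of a norm. It has a $\frac18$-net, in that norm, of at most $17^m$ points.

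Consider the random quadratic form $q(p):=\Gamma p(Y)-\bar\Gamma(p)$. On $K$ we have $\mu\le2\tau$. By (2.6) with $t=\tau/8$, the bound $|q|\le\tau/4$ holds on the whole net, except with probability at most $2\cdot17^me^{-\tau/(160a)}$. By polarization, the values of $q$ at two points of $K$ at distance at most $\frac18$ differ by at most $\frac12\max_K|q|$. So outside the exceptional event, $|q|\le\tau/2$ on $K$.

In that case, every $p\in W$ with $R(p)\le1$ satisfies $\bar\Gamma(p)\le2\Gamma p(Y)+\tau$. Indeed, if $\bar\Gamma(p)>\tau$, then scaling $p$ down until $\bar\Gamma=\tau$ shows that $\Gamma p(Y)\ge\bar\Gamma(p)/2$. Thus the nonnegative variable
$$T:=\sup_{p\in W,\ R(p)\le1}\big(\bar\Gamma(p)-2\Gamma p(Y)\big)$$
satisfies $\operatorname{Prob}(T>\tau)\le2\cdot17^me^{-\tau/(160a)}$ for all $\tau\ge b$. Integrating, we obtain $\mathbb ET\le b+800am$.

*Step (4): Conclusion.* The random variables $p(Y)-p(Y')$, $p\in W$, form a space of dimension at most $m$. Let $\chi$ be the sum of the squares of an $L^2$-orthonormal basis of this space, so that $\mathbb E\chi\le m$. By Cauchy–Schwarz and (2.5), almost surely all $p\in W$ with $R(p)\le1$ satisfy
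$$(p(Y)-p(Y'))^2\le\chi\,\mathbb E(p(Y)-p(Y'))^2\le4\chi\operatorname{Var}p(Y)\le\frac{32\chi}k\big(2\Gamma p(Y)+T+b\big).$$
The arithmetic–geometric mean inequality gives
$$p(Y)-p(Y')\le\frac{\Gamma p(Y)}{2d^2}+\frac{T+b}{4d^2}+\frac{32d^2\chi}k .$$
The expectation in the statement is therefore at most $32d^6/k^2+1632\,d^2m/k$. Since $k\ge d^3$, the claim follows. □

### 2.3. Returning to the grid

For $z\in\Delta$ let $\theta_i$ be the fractional part of $kz_i$. Define the continuous functions
$$\delta_i(z):=\theta_i(1-\theta_i)/k,\qquad\delta(z):=\sum_i\delta_i(z).$$
Then $\delta_i\le z_i$ and $\delta_i\le1/(4k)$. Moreover,
$$\delta(z)\le\min_{y\in\Delta(k)}\|z-y\|_1\le4\delta(z).\tag{2.7}$$
To see this, note that the distance from $z_i$ to $\frac1k\mathbb Z$ lies between $\delta_i$ and $2\delta_i$. Round each coordinate to a nearest multiple of $1/k$. The sum is then off by at most $2\delta$, which is repaired by adding or removing units $1/k$.

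Call a vector $v$ *admissible at* $z$ if $\sum_iv_i=0$, and $v_i=0$ whenever $\delta_i(z)=0$. As in [2,3], we move only fractional coordinates and keep the forms constant to first order. For nonlinear forms the second order terms must be controlled too.

**Lemma 2.5.** *Let $z\in\Delta$, $\delta:=\delta(z)$, and let $s$ be a real number with $1\le s\le k\delta$. Let $U\subseteq\mathcal P_d$ have rank at most $s$. There is a random vector $v$, admissible at $z$, with $Dp(z)[v]=0$ for all $p\in U$ and $\mathbb E|v|^2\ge\delta/2$, such that every $p\in\mathcal P_d$ with $R(p)\le1$ satisfies*
$$\mathbb E\,(Dp(z)[v])^2\le4d^4\delta,\qquad\mathbb E\,D^2p(z)[v,v]<8d^4\delta+3d^3\sqrt{s\delta}.$$

**Proof.** Let $A:=\operatorname{diag}(\sqrt{\delta_i})$ and $g_p:=(Dp(z)[e_i-z])_i$. Let $\Pi$ be the orthogonal projection onto the span of $A(1,\dots,1)^{\mathrm T}$ and the vectors $Ag_p$, $p\in U$. This span has dimension at most $s+1\le2s$.

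Put $v:=A(I-\Pi)\zeta$, with $\zeta$ uniform on $\{\pm1\}^n$. Then $v$ is admissible, so $v=\sum_iv_i(e_i-z)$ and $Dp(z)[v]=g_p^{\mathrm T}v$. This vanishes for $p\in U$. Since $\mathbb Evv^{\mathrm T}=A(I-\Pi)A$,
$$\mathbb E|v|^2\ge\delta-\frac{2s}{4k}\ge\frac\delta2,\qquad\mathbb E(g_p^{\mathrm T}v)^2\le|Ag_p|^2\le4d^4\delta .$$

Let $H_{il}:=D^2p(z)[e_i-z,e_l-z]$. Lemma 2.1(ii) gives $\operatorname{tr}(AHA)\le8d^4\delta$. Lemma 2.1(v) and $\delta_l\le z_l$ bound the squared Frobenius norm of $AHA$ by $4d^6\delta$. Hence
$$\mathbb E\,v^{\mathrm T}Hv=\operatorname{tr}(AHA)-\operatorname{tr}(AHA\Pi)\le8d^4\delta+2d^3\sqrt\delta\,\sqrt{2s}.\qquad\square$$

We apply the lemma at a minimizer of a penalized function. Let $\Psi$ be increasing and concave on $[0,\infty)$, and smooth on $(0,\infty)$. Suppose that $z$ is a local minimizer of $f+\Psi\circ\delta$ on $\Delta$, with $f$ smooth near $z$ and $\delta=\delta(z)>0$.

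If $v$ is admissible, then $z+tv\in\Delta$ for small $|t|$, and $\delta(z+tv)$ is quadratic in $t$ with second derivative $-2k|v|^2$. Second order optimality and $\Psi''\le0$ give $2k\Psi'(\delta)|v|^2\le D^2f(z)[v,v]$. For the vector of Lemma 2.5 it follows that
$$k\,\delta\,\Psi'(\delta)\le\mathbb E\,D^2f(z)[v,v].\tag{2.8}$$

**Proposition 2.6.** *Let $W\subseteq\mathcal P_d$ be a linear space of rank at most $m$, and put $\Psi(t):=(8d^4t+6d^3\sqrt{mt})/k$. For each $z^0\in\Delta$ there is $z\in\Delta$ with $\delta(z)\le m/k$ and*
$$|p(z)-p(z^0)|\le\Psi(\delta(z^0))\,R(p)\qquad\text{for all }p\in W.$$

**Proof.** The set $Q:=\{p-p(z^0)\mid p\in W,\ R(p)\le1\}$ is compact and symmetric. Given $\varepsilon>0$, take a finite $\varepsilon$-net $S\subseteq Q$ for the uniform norm on $\Delta$, and take $\beta>\varepsilon^{-1}\log|S|$. Let $z$ minimize $f+\Psi\circ\delta$ over $\Delta$, where
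$$f:=\beta^{-1}\log\sum_{p\in S}e^{\beta p}.$$

Suppose that $\delta=\delta(z)>m/k$, and take $v$ from Lemma 2.5 with $U=W$ and $s=m$. All first derivatives $Dp(z)[v]$, $p\in S$, vanish. Hence $D^2f(z)[v,v]$ is a convex combination of the numbers $D^2p(z)[v,v]$, with weights independent of $v$. By (2.8),
$$8d^4\delta+3d^3\sqrt{m\delta}=k\delta\Psi'(\delta)<8d^4\delta+3d^3\sqrt{m\delta},$$
a contradiction. So $\delta(z)\le m/k$.

Comparison with $z^0$ gives $\max_Qp(z)\le f(z)+\varepsilon\le\Psi(\delta(z^0))+2\varepsilon$. Let $\varepsilon\to0$ and take a limit point. □

**Proof of Theorem 1.1.** Put $\eta:=d^2(d+m)/k$. The claim is trivial for $\eta>1$, so assume $\eta\le1$. Then $k\ge\max\{2,d^3\}$.

Let $Q:=\{p-p(x)\mid p\in W,\ R(p)\le1\}$. Let $Y$ and $Y'$ be independent, each the average of $k$ independent vertices with mean $x$. Lemma 2.2 gives $\mathbb Ep(Y')\le4d^3/k$ for $p\in Q$. Averaging over $Y'$ in Proposition 2.4, we obtain
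$$\mathbb E\max_{p\in Q}\Lambda p(Y)\le C\eta.$$
Choose $y^0\in\Delta(k)$ with $\max_Q\Lambda p(y^0)\le C\eta$. Since $Q$ is symmetric, Lemma 2.3 provides $z^0\in\Delta$ with
$$\max_{p\in Q}|p(z^0)|\le C\eta,\qquad\|z^0-y^0\|_1\le C\sqrt\eta/d\le C/d .$$
By (2.7) we have $\delta(z^0)\le C/d$, and so
$$\Psi(\delta(z^0))\le C\big(d^3+d^{5/2}\sqrt m\big)/k\le C\eta .$$
Proposition 2.6 now gives $z$ with $\delta(z)\le m/k$ and $\max_Q|p(z)|\le C\eta$. By (2.7) and Lemma 2.1(i), moving from $z$ to a nearest grid point changes each $p\in Q$ by at most $4d^2m/k$. □

### 2.4. Estimating the Pólya-type bounds

**Proof of Theorem 1.2.** It remains to prove (1.8). The case $\rho=0$ is trivial, so scale to $\rho=1$. Put $k:=\lfloor r/2\rfloor\ge16d^3$.

Apply Lemma 2.3 to $Q:=\operatorname{conv}\{p_1,\dots,p_M\}$. For each $y\in\Delta(k)$ we get a convex combination $p_y=\sum_jc_j(y)p_j$ with
$$\Lambda p_y(y)\ge F_{\min}.\tag{2.9}$$
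With $\omega,\omega'$ ranging over $\{1,\dots,n\}^k$, define
$$q_j:=\sigma^{r-k}\sum_\omega c_j(y_\omega)x^\omega .$$
These forms have nonnegative coefficients and sum to $\sigma^r$. Lemma 2.2 gives the identity of forms $\sigma^{k-d}p=\sum_{\omega'}\hat p(y_{\omega'})x^{\omega'}$. Therefore
$$\sum_jq_jp_j-\lambda\sigma^{r+d}=\sigma^{r+d-2k}\sum_{\omega,\omega'}\big(\hat p_{y_\omega}(y_{\omega'})-\lambda\big)x^\omega x^{\omega'}.\tag{2.10}$$

Exchanging $\omega_s$ and $\omega'_s$ for all $s$ in a given subset of $\{1,\dots,k\}$ permutes the pairs $(\omega,\omega')$ and preserves the monomial $x^\omega x^{\omega'}$. So in (2.10) we may replace $\hat p_{y_\omega}(y_{\omega'})$ by its average over all $2^k$ subsets.

For a fixed pair, this average is $\mathbb E\,\hat p_Y(Y')$. Here $Y$ is the average of independent vertices, the $s$th of which is chosen by a fair coin from $e_{\omega_s}$ and $e_{\omega'_s}$, and $Y'$ is the average of the vertices not chosen. These two points have the same distribution. Lemma 2.2, Proposition 2.4 and (2.9) give
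$$\mathbb E\,\hat p_Y(Y')\ge\mathbb E\,p_Y(Y')-\frac{8d^3}k\ge\mathbb E\,\Lambda p_Y(Y)-C\frac{d^2(d+m)}k\ge F_{\min}-C\frac{d^2(d+m)}k .$$
If $\lambda$ equals the last expression, then (2.10) has nonnegative coefficients. As $k\ge r/3$, this proves (1.8). □

### 2.5. Sharpness of the grid estimate

For $q\ge1$, define a polynomial $h_q$ of degree $q$ by $h_q(\sin^2\theta):=\frac1q\sum_{j=1}^q\sin^2j\theta$. Then $h_q(0)=0$, and
$$\tfrac18\min\{1,q^2t\}\le h_q(t)\le1\qquad(0\le t\le1).\tag{2.11}$$
Indeed, for $0\le\theta\le\pi/(2q)$, the inequality $\sin j\theta\ge2j\theta/\pi$ gives $h_q\ge4q^2\theta^2/(3\pi^2)$. For $\pi/(2q)\le\theta\le\pi/2$, summing the terms $\cos2j\theta$ gives $h_q\ge\frac12-\frac1{4q\sin\theta}\ge\frac14$.

**Proof of Theorem 1.3.** In both cases below, $F_{\min}=0$ and $0<\rho\le1$.

*Case (1): $m\ge d$.* Take $n=m+1$, write $t:=x_1+\dots+x_m$, and let $f_j:=x_jh_d(t)/t\in\mathcal P_d$ for $j\le m$. These functions are nonnegative on $\Delta$ and sum to $h_d(t)\le1$. Put $\alpha:=\frac1{32}\min\{1,d^2m/k\}$. By continuity there is $x^*\in\Delta$ with $f_j(x^*)=\alpha/m$ for all $j$.

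Let $F:=\frac12\sum_j|f_j-\alpha/m|$. This is the maximum of the $2^m$ forms $\frac12\sum_j\pm(f_j-\alpha/m)$, which have rank at most $m$.

Let $y\in\Delta(k)$. If at least $m/2$ of $y_1,\dots,y_m$ are nonzero, then $t\ge m/(2k)$, and (2.11) gives $\sum_jf_j(y)\ge2\alpha$. Otherwise $f_j(y)=0$ for more than $m/2$ indices. Either way $F(y)\ge\alpha/4$, which suffices because $d+m\le2m$.

*Case (2): $d>m$.* The example is modelled on the collision algorithm of Brassard, Høyer and Tapp [7]. Put $s:=\lfloor d/2\rfloor$ and $q:=d-s$, so that $q^2s\ge d^3/12$. Define
$$f(x):=\sum_{\omega\in\{1,\dots,n\}^s}x^\omega\,h_q\Big(\sum_{i\in\{\omega_1,\dots,\omega_s\}}x_i\Big).$$
Then $f\in\mathcal P_d$ and $0\le f\le1$ on $\Delta$. At the barycentre $x^*$ we have $f(x^*)\to0$ as $n\to\infty$.

Write $y\in\Delta(k)$ as the average of a list of $k$ vertices. Draw $s$ positions of the list independently and uniformly, and let $N$ be the number of distinct positions drawn. Then $N\le\min\{s,k\}$ and $\mathbb EN\ge k(1-e^{-s/k})\ge\frac12\min\{s,k\}$. By (2.11),
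$$f(y)\ge\frac18\,\mathbb E\min\Big\{1,\frac{q^2N}k\Big\}\ge\frac18\,\frac{\mathbb EN}{\min\{s,k\}}\min\Big\{1,\frac{q^2s}k\Big\}\ge\frac1{192}\min\Big\{1,\frac{d^3}k\Big\}.$$
Since $d+m\le2d$, the function $F:=|f-f(x^*)|$ has the required gap for large $n$. □

## 3. Concluding remarks

### 3.1. Sharper bounds for a finite list of forms

If only $m$ given forms are to be approximated, and not their whole span, then the dependence on $m$ improves. For $d=1$ the following bound is a known consequence of Spencer's theorem [20]; see [19]. The barrier function in the proof follows the ideas of [1,18].

**Theorem 3.1.** *Let $p_1,\dots,p_m\in\mathcal P_d$ and $\nu:=\min\{m,k\}$. For each $x\in\Delta$ there is $y\in\Delta(k)$ with*
$$|p_j(y)-p_j(x)|\le C\,\frac{d^3\sqrt{\nu\log(2m/\nu)}}k\,R(p_j)\qquad(j=1,\dots,m).$$

**Proof.** Discard constant forms and scale the others to range one. The claim is trivial if $k\le d^2$, and it follows from Theorem 1.1 if $m\le d^2<k$. So let $\nu>d^2$.

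We may assume $\delta(x)\le\nu/k$. As $\delta\le1$, this is automatic for $m\ge k$. For $m<k$, Proposition 2.6 achieves it with error at most $14d^3\sqrt\nu/k$.

Let $f_1,\dots,f_{2m}$ be the functions $\pm(p_j-p_j(x))$. Put $h:=2+\log(m/\nu)$ and $\kappa:=d^2\sqrt{h\nu}\,\nu^{-1/h}/k$. For $\ell>\max_jf_j(z)$ define
$$f(z,\ell):=\ell+\frac\kappa{h-1}\sum_j\Big(\frac\kappa{\ell-f_j(z)}\Big)^{h-1},\qquad\Psi_1(t):=\frac{11d^3t}{\sqrt k}+\frac{8hd^4}{\kappa k^2}(kt)^{1-1/h}.$$
The function $f(z,\ell)+\Psi_1(\delta(z))$ has compact sublevel sets. Let $(z,\ell)$ minimize it. Stationarity in $\ell$ shows that the numbers $c_j:=(\kappa/(\ell-f_j(z)))^h$ sum to one. With $\ell$ fixed,
$$D^2f[v,v]=\sum_jc_jD^2f_j(z)[v,v]+\frac h\kappa\sum_jc_j^{1+1/h}\big(Df_j(z)[v]\big)^2 .$$

Suppose that $s:=k\delta(z)\ge1$. Fewer than $s$ of the $f_j$ have $c_j>1/s$; take these as $U$ in Lemma 2.5. Then (2.8) gives
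$$k\Psi_1'(\delta(z))<8d^4+3d^3\sqrt k+4hd^4\kappa^{-1}s^{-1/h}.$$
This contradicts the definition of $\Psi_1$, because $d\le\sqrt k$ and $h\ge2$. Hence $\delta(z)<1/k$.

Compare $(z,\ell)$ with $(x,\kappa(2m)^{1/h})$, and note that $(2m)^{1/h}\le e\,\nu^{1/h}$. We get
$$\max_jf_j(z)\le2e\kappa\nu^{1/h}+\Psi_1(\nu/k)\le Cd^3\sqrt{h\nu}/k .$$
Passing to a nearest grid point adds at most $4d^2/k$. Finally, $h\le3\log(2m/\nu)$. □

Thus $M$ forms are approximated to relative accuracy $\varepsilon\in(0,1)$ with
$$k=O\big(\min\{d^3\sqrt M/\varepsilon,\ d^6\log(2M)/\varepsilon^2\}\big).$$
Compared with (1.3), the dependence on $d$ is polynomial for every $M$, and the dependence on $1/\varepsilon$ is linear for fixed $M$.

### 3.2. Problems with polynomial constraints

The PTAS of [8] extends to constrained problems of fixed rank, with an exponent still linear in $1/\varepsilon$, provided small violations of the constraints are allowed.

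**Corollary 3.2.** *Let $0<\varepsilon\le\frac12$, and let $p_0,\dots,p_M\in\mathcal P_d$ have rank at most $m$. Suppose that the problem $\min\{p_0(x)\mid x\in\Delta,\ p_j(x)\le0\ (j\ge1)\}$ is feasible, with value $v^*$. By evaluating the forms at $n^{O(d^2(d+m)/\varepsilon)}$ points, one finds $y\in\Delta$ with*
$$p_0(y)\le v^*+\varepsilon R(p_0),\qquad p_j(y)\le\varepsilon R(p_j)\quad(j\ge1).$$

**Proof.** Choose $k$ so that the factor in (1.6) is at most $\varepsilon/2$. The range $R_j$ of $p_j$ on $\Delta(k)$ then satisfies $R(p_j)/2\le R_j\le R(p_j)$. Minimize $p_0$ over the grid points with $p_j(y)\le\varepsilon R_j$ for all $j\ge1$. The grid point that Theorem 1.1 assigns to an optimal solution is among them. □

### 3.3. Remaining questions

Theorem 1.3 concerns the grid only. We do not know the best dependence on $m$ in (1.8). For $d=1$ the lower bound is exact already at $r=0$, by linear programming duality. The best joint dependence on $d$ and $m$ in Theorem 3.1 also remains open.
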